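\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\adj}{adj}
\allowdisplaybreaks

\begin{document}
\title{All Agents but One Can Beat the Centralized Error Exponent in Adaptive Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adaptive social learning with a fixed combination policy, all agents share one error exponent, and the best Perron eigenvector gives the optimal centralized value. This paper asks what happens when the policy is chosen with knowledge of the step-size. It shows that the worst agent never exceeds the known optimum, but all the others can. More generally, the exponent of the $j$th worst agent is bounded by that of the best averaging windows made of $j$ Erlang densities. The bound holds for every policy and for general signal models, and it is exact whenever $j$ agents have no data of their own. For Gaussian signals it equals $1,2,14/5,68/19,\dots$ times the known optimum, and the factor grows like $j/2$. On a tree with one informed agent, the optimal exponent of every other agent is found, and it increases with the distance from the data. The gain cannot be reproduced by retuning the step-size: with many data-free agents, the trade-off between accuracy and adaptation time approaches the Chernoff limit, which fixed policies can miss by an arbitrarily large factor.
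\end{abstract}

\section{Introduction}
In social learning, a group of agents tries to identify an unknown hypothesis. Each agent revises its belief with a private observation and then pools it with the beliefs of its neighbors, using weights that form the \emph{combination policy}. Adaptive social learning (ASL) \cite{BMS} discounts old evidence at a rate $\delta$, the \emph{step-size}, so that the group can follow a changing state. Its steady-state error probability behaves like $e^{-\Phi/\delta}$, where the \emph{error exponent} $\Phi$ is common to all agents.

Hu, Bordignon, Vlaski, and Sayed \cite{HBVS} studied which policy makes $\Phi$ largest. They bounded $\Phi$ by the sum of the non-cooperative exponents, a bound that also covers centralized ASL, and found the Perron eigenvectors that attain it. In their solution, the weight given to an uninformative agent is immaterial. They also found that at low signal-to-noise ratio the policy has little effect on the adaptation time.

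These results fix the policy and then let $\delta\to0$. A designer, however, knows $\delta$ when choosing the weights. Does the order of the two operations matter? We show that it does, and that the difference is largest when some agents are uninformative. Such an agent can serve as a stage of memory. The rest of the network can use it to replace the exponential averaging window of ASL by a flatter one.

\emph{Related works:} Error exponents for fixed policies were obtained in \cite{M1,M2} for distributed detection and in \cite{BMS,HBVS} for ASL. A version of ASL that also learns its likelihood models appears in \cite{DASL}. In \cite{M2}, agents differ only through sub-exponential terms. Recent work on non-adaptive learning \cite{HW,SCMS,CSMS} likewise finds a common exponent, with agent-dependent constant losses relative to a centralized classifier. In \cite{CSMS} the loss grows with the distance from the informative agents. The role of uninformed agents in mean-square estimation was examined in \cite{TS}.

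Cascades of exponential smoothers are a classical device. They produce Erlang windows \cite{VP}, and their sums approximate rectangular windows \cite{ZM}. The time averaging performed by linear networks has also been studied in biochemical sensing \cite{GW}. Our construction realizes such a cascade within the unmodified ASL recursion. The main new ingredient is the converse, which shows that no policy does better, whatever feedback loops it contains. It uses a positivity property of cofactors known from the matrix forest theorem \cite{CA}. Erlang laws are also extremal in a different problem, that of minimizing the variability of a phase-type distribution \cite{AS}.

\emph{Contributions:} We define constants $\Phi_1\le\Phi_2\le\cdots$, where $\Phi_1$ is the value of the optimization problem in \cite{HBVS}. Theorem~\ref{th:conv} shows that the $j$th worst agent has exponent at most $\Phi_j$, however the policy depends on $\delta$. Theorem~\ref{th:ach} shows that $\Phi_j$ is the exact optimum when $j$ agents are data-free. Theorem~\ref{th:tree} solves the problem on trees with one informed agent, where a symmetric policy is optimal. Proposition~\ref{pr:het} shows that no gain is possible when the agents are identical. Finally, Theorem~\ref{th:time} compares adaptation times at equal accuracy.

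\section{Problem setting}
\subsection{Background}
\textbf{Network model:} There are $N$ agents. A policy is a nonnegative matrix $A=[a_{\ell k}]$ whose columns sum to one, where $a_{\ell k}$ is the weight that agent $k$ gives to agent $\ell$. Let $\mathcal A$ be the set of policies whose positive entries form a strongly connected graph with at least one self-loop. Each $A\in\mathcal A$ has a Perron eigenvector $\pi$, the positive probability vector with $A\pi=\pi$. Any link may be used unless a topology is specified.

\textbf{Observation model:} The set $\Theta$ of hypotheses is finite, and $\theta_1$ is true. At time $i$, agent $\ell$ observes $\bm\xi_{\ell,i}\sim f_\ell$. It holds likelihoods $L_\ell(\cdot|\theta)$, and the model is called \emph{accurate} if $f_\ell=L_\ell(\cdot|\theta_1)$ for all $\ell$. Put
\begin{align}
\bm x_{\ell,i}(\theta)&\triangleq\log\frac{L_\ell(\bm\xi_{\ell,i}|\theta_1)}{L_\ell(\bm\xi_{\ell,i}|\theta)},\qquad d_\ell(\theta)\triangleq\mathbb E\,\bm x_{\ell,i}(\theta),\\
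g_\ell(u;\theta)&\triangleq-\log\mathbb E\,e^{-u\bm x_{\ell,i}(\theta)}.
\end{align}
The following two assumptions are in force throughout.

\begin{assumption}[\textbf{Regular signals}]\label{as:1}
Observations are independent across agents and times. For each $\ell$, the distributions $f_\ell$ and $L_\ell(\cdot|\theta)$, $\theta\in\Theta$, are mutually absolutely continuous, and $g_\ell(u;\theta)$ is finite for all real $u$.
\end{assumption}

\begin{assumption}[\textbf{Learnability}]\label{as:2}
Some positive vector $\pi$ satisfies $\sum_\ell\pi_\ell d_\ell(\theta)>0$ for all $\theta\ne\theta_1$.
\end{assumption}

Let $\mathcal I(\theta)$ be the set of agents for which $\bm x_{\ell,i}(\theta)$ is not almost surely zero. It is nonempty for $\theta\neq\theta_1$. An agent is \emph{data-free} if it belongs to none of these sets, that is, if its likelihood does not depend on $\theta$.

\subsection{Adaptive social learning strategy}
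Write $\alpha=1-\delta$, and let $\bm\lambda_{k,i}(\theta)$ be the logarithm of the ratio between the beliefs of agent $k$ in $\theta_1$ and in $\theta$. The ASL recursion is
\begin{equation}
\bm\lambda_{k,i}(\theta)=\sum_\ell a_{\ell k}\big[\alpha\bm\lambda_{\ell,i-1}(\theta)+\delta\bm x_{\ell,i}(\theta)\big].
\end{equation}
Its stationary solution, indexed by $i\in\mathbb Z$, is
\begin{equation}\label{eq:stat}
\bm\lambda_{k,i}(\theta)=\delta\sum_{m\ge0}\sum_\ell\alpha^m[A^{m+1}]_{\ell k}\,\bm x_{\ell,i-m}(\theta).
\end{equation}
If the agents start from uniform beliefs at time $0$, the sum is restricted to $m<i$. Agent $k$ errs when $\bm\lambda_{k,i}(\theta)\le0$ for some $\theta\ne\theta_1$. We denote the probability of this event by $p_k$ in steady state and by $p_{k,i}$ after a uniform start.

\subsection{Steady-state learning performance}
For fixed $A$ whose Perron eigenvector satisfies the inequalities in Assumption~\ref{as:2}, Theorem~1 of \cite{HBVS} states that $-\delta\log p_k$ tends, for every $k$, to
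\begin{equation}\label{eq:fixed}
\Phi(\pi)=\min_{\theta\ne\theta_1}\sup_{t\ge0}\sum_\ell\int_0^\infty g_\ell(t\pi_\ell e^{-s};\theta)\,ds.
\end{equation}
(We have changed the variable of integration.) For accurate models, the uniform vector maximizes $\Phi(\pi)$ \cite[Corollary~2]{HBVS}.

When $A$ depends on $\delta$, the agents can have different exponents. We therefore sort their error probabilities as $p_{(1)}\ge\dots\ge p_{(N)}$ and study
\begin{equation}\label{eq:problem}
E_j^\star(\delta)\triangleq\sup_{A\in\mathcal A}\big\{-\delta\log p_{(j)}\big\}.
\end{equation}
This is the best exponent that can be guaranteed to all but $j-1$ agents at step-size $\delta$.

\section{Maximizing the ranked error exponents}
\subsection{Preliminary definitions}
A \emph{window} is a nonnegative, bounded, integrable function on $[0,\infty)$. Its value at $s$ represents the weight of a sample of age $s/\delta$. For a profile $w=(w_\ell)$ of windows, define
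\begin{equation}
\mathcal E(w;\theta)\triangleq\sup_{t\ge0}\sum_\ell\int_0^\infty g_\ell(tw_\ell(s);\theta)\,ds
\end{equation}
and $\mathcal E(w)\triangleq\min_{\theta\ne\theta_1}\mathcal E(w;\theta)$. The windows assigned to data-free agents play no role here.

Given a family of policies $(A_\delta)$, we say that agent $k$ \emph{has profile} $w$ if there are constants $\beta_\delta>0$ and $K$ with the following property. For each $\ell$ that is not data-free, the weights $v_\ell(m)=\beta_\delta\alpha^m[A_\delta^{m+1}]_{\ell k}$ satisfy
\begin{equation}\label{eq:profile}
v_\ell(m)\le Ke^{-\delta m/2},\qquad v_\ell(\lfloor s/\delta\rfloor)\to w_\ell(s)>0
\end{equation}
for all $m\ge0$ and $s>0$, as $\delta\to0$.

\begin{lemma}[\textbf{Exponent of a profile}]\label{le:profile}
If agent $k$ has profile $w$, then $-\delta\log p_k\to\mathcal E(w)$. For each $\tau>0$, moreover, $-\delta\log p_{k,\lfloor\tau/\delta\rfloor}\to\mathcal E(w1_{[0,\tau]})$.
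\end{lemma}
\begin{proof}
See Appendix~\ref{ap:tools}.
\end{proof}

Under a fixed policy every agent has the profile $w_\ell(s)=\pi_\ell e^{-s}$, which gives \eqref{eq:fixed}. We will need the Erlang densities and the cones they generate:
\begin{equation}
e_r(s)\triangleq\frac{s^re^{-s}}{r!},\qquad
\mathcal W_j\triangleq\Big\{\sum_{r=0}^{j-1}c_re_r:\ c_r\ge0\Big\}.
\end{equation}
Define
\begin{equation}\label{eq:Phij}
\Phi_j\triangleq\sup\big\{\mathcal E(w):\ w_\ell\in\mathcal W_j\text{ for all }\ell\big\}.
\end{equation}
The function $\mathcal E$ is lower semicontinuous in the coefficients of the windows, since it is a finite minimum of suprema of continuous functions. Hence strictly positive coefficients suffice in \eqref{eq:Phij}. In particular, $\Phi_1=\sup_\pi\Phi(\pi)$ is the optimal value of the problem in \cite{HBVS}.

\subsection{General results}
\begin{theorem}[\textbf{Bound for the $j$th worst agent}]\label{th:conv}
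For every $1\le j\le N$,
\begin{equation}
\limsup_{\delta\to0}E_j^\star(\delta)\le\Phi_j.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:conv}.
\end{proof}

Together with \eqref{eq:fixed}, the case $j=1$ gives $E_1^\star(\delta)\to\Phi_1$. For the worst agent, then, optimization and the limit commute.

The proof combines the present and past log-belief ratios of the $N-j+1$ best agents with nonnegative weights. If the combination is not positive, one of these agents has erred. The weights are hitting probabilities of the stationary Markov chain associated with $A$. This choice cancels the internal dynamics of the group and leaves a filter of order at most $j$. We then show that every filter of this kind can be smoothed into a member of $\mathcal W_j$, and that smoothing cannot decrease the exponent.

To attain the bound, suppose that agents $1,\dots,j$ are data-free, and call them \emph{relays}. Given positive numbers $c_{\ell r}$ for $\ell>j$ and $0\le r<j$, define the \emph{relay policy} by
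\begin{equation}\label{eq:relay}
\begin{aligned}
a_{k-1,k}&=\delta^2, && 2\le k\le j,\\
a_{\ell k}&=\delta^{k+1}c_{\ell,j-k}, && k\le j<\ell,\\
a_{jk}&=1, && k>j.
\end{aligned}
\end{equation}
Each relay keeps its remaining weight on itself, and all other entries vanish. Thus the relays form a chain of weak links, each listens faintly to the agents outside the chain, and those agents copy the last relay. This policy lies in $\mathcal A$ for small $\delta$.

\begin{theorem}[\textbf{Exact optimum}]\label{th:ach}
Under \eqref{eq:relay}, agent $k$ has the profile
\begin{equation}\label{eq:relayprofile}
w_\ell=\sum_{r=0}^{n-1}c_{\ell,j-n+r}\,e_r,\qquad n=\min\{k,j\}.
\end{equation}
Consequently, in every network with at least $j$ data-free agents,
\begin{equation}
\lim_{\delta\to0}E_j^\star(\delta)=\Phi_j.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:ach}.
\end{proof}

\subsection{Special cases}
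\begin{corollary}[\textbf{All agents but one improve}]\label{co:pareto}
Suppose that the model is accurate and two agents are data-free. Under \eqref{eq:relay} with $j=2$ and all $c_{\ell r}=1$, one agent has exponent $\Phi_1$ and every other agent has a strictly larger exponent.
\end{corollary}
\begin{proof}
Agent $1$ applies the window $e_0$ to all data. This corresponds to the uniform Perron eigenvector, so its exponent is $\Phi_1$. The other agents apply $e_0+e_1$. Fix $\theta$, let $G=\sum_\ell g_\ell(\cdot;\theta)$, and let $t>0$ maximize $\int G(te_0)$. Since $e_1=e_0*e_0$, Jensen's inequality gives $\int G(te_1)\ge\int G(te_0)$. Strict concavity of $G$ then gives $\int G(t(e_0+e_1)/2)>\int G(te_0)$.
\end{proof}

This policy requires no knowledge of the likelihoods or of the true state.

By the \emph{Gaussian model} we mean the accurate model in which $L_\ell(\cdot|\theta)$ is normal with mean $\mathsf m_\ell(\theta)$ and variance $\sigma_\ell^2$. With $\rho_\ell(\theta)=(\mathsf m_\ell(\theta)-\mathsf m_\ell(\theta_1))^2/\sigma_\ell^2$, we have
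\begin{equation}
g_\ell(u;\theta)=\tfrac12\rho_\ell(\theta)u(1-u),\quad
\Phi_1=\tfrac14\min_{\theta\ne\theta_1}\sum_\ell\rho_\ell(\theta).
\end{equation}

\begin{corollary}[\textbf{Gaussian signals}]\label{co:gauss}
In the Gaussian model $\Phi_j=\gamma_j\Phi_1$, where
\begin{equation}\label{eq:QP}
\frac1{\gamma_j}=\min_c\,c^\top Vc,\qquad V_{qr}=\binom{q+r}{q}2^{-q-r},
\end{equation}
and $c$ ranges over probability vectors indexed by $0,\dots,j-1$. The first five values are
\[
1,\quad 2,\quad \frac{14}5,\quad \frac{68}{19},\quad \frac{227}{53}.
\]
Moreover, $\gamma_j\ge j/2$ and $\gamma_j/j\to1/2$.
\end{corollary}
\begin{proof}
For a single nonzero window $w$,
\begin{equation}\label{eq:Gamma}
\sup_{t\ge0}\int g_\ell(tw;\theta)=\frac{\rho_\ell(\theta)}4\Gamma(w),\quad
\Gamma(w)\triangleq\frac{(\int w)^2}{2\int w^2}.
\end{equation}
Since $2\int e_qe_r=V_{qr}$, the maximum of $\Gamma$ on $\mathcal W_j$ is $\gamma_j$. Summing over $\ell$ gives $\Phi_j\le\gamma_j\Phi_1$. The best $w$ and $t$ in \eqref{eq:Gamma} depend on neither $\ell$ nor $\theta$, so equality holds. The listed values are certified in Table~\ref{ta:gamma}. The last claim is Lemma~\ref{le:long} of Appendix~\ref{ap:tools} with $G(u)=2u(1-u)$.
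\end{proof}

Linear growth is not special to Gaussian signals. With two hypotheses, \eqref{eq:Phij} separates over the agents, and Lemma~\ref{le:long} gives $\Phi_j/j\to\sum_\ell\max_{u\ge0}g_\ell(u;\theta_2)$.

Without data-free agents, Theorem~\ref{th:conv} need not be tight.

\begin{proposition}[\textbf{Heterogeneity is necessary}]\label{pr:het}
If all agents have the same signal and likelihood models, then $E_j^\star(\delta)\to\Phi_1$ for every $j$. In the Gaussian model, if $\max_\ell\rho_\ell(\theta)\le\kappa\min_\ell\rho_\ell(\theta)$ for all $\theta\ne\theta_1$, then
\begin{equation}
\limsup_{\delta\to0}E_N^\star(\delta)\le\big(\tfrac12+\log2\kappa\big)\Phi_1.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:het}.
\end{proof}

Discarding data can therefore help. Among $N$ identical Gaussian sensors, no policy gives any agent more than $N$ times the exponent of a single sensor. If $j$ of them ignore their observations, then $N-j+1$ agents can obtain $\gamma_j(N-j)$ times that exponent. For even $N$ and $j=N/2$, this factor is at least $N^2/8$.

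\subsection{Practical aspects}
The zero entries in \eqref{eq:relay} are not essential. For fixed $\delta$, the variables \eqref{eq:stat} are continuous in $A$ in the $L^1$ sense, and the error region is closed. Hence $p_k$ is upper semicontinuous in $A$, and \eqref{eq:problem} is unchanged if all weights must be positive.

The relay policy does need many links, and it is far from symmetric. The next result shows that a gain survives without either feature.

\begin{theorem}[\textbf{Trees}]\label{th:tree}
Restrict the policies to the edges of an undirected tree, with self-loops allowed. Suppose that all agents except one, denoted by $o$, are data-free. If agent $k$ is at distance $n\ge1$ from $o$, then
\begin{equation}
\lim_{\delta\to0}\ \sup_A\{-\delta\log p_k\}=\mathcal E(e_n),
\end{equation}
where the right-hand side refers to the profile $w_o=e_n$. The policy $A_\delta=I-\delta^2\mathcal L$, with $\mathcal L$ the Laplacian of the tree, attains these values for all $k\neq o$ at once and gives $o$ the exponent $\Phi_1$. In the Gaussian model,
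\begin{equation}\label{eq:treegain}
\mathcal E(e_n)=4^n\binom{2n}{n}^{-1}\Phi_1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:ach}.
\end{proof}

The optimal exponent increases with $n$, by Jensen's inequality applied to $e_{n+1}=e_0*e_n$. In \eqref{eq:treegain} it is of order $\sqrt n$. Note that $I-\delta^2\mathcal L$ is doubly stochastic, so its Perron eigenvector is the uniform one recommended in \cite{HBVS} for accurate models.

Both constructions have a cost. The agents that gain hold beliefs close to uniform: under \eqref{eq:relay}, the log-belief ratios of the agents $k\ge j$ are of order $\delta^{j+1}$. Their decisions are reliable, but their beliefs are not calibrated, and they are sensitive to rounding errors and to non-uniform initial beliefs.

\section{Minimizing adaptation time at a given accuracy}
Reducing $\delta$ also reduces the error probability, at the price of slower adaptation. We now show that the relay policy does more than imitate a smaller step-size.

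In this section the model is accurate, and our assumptions hold whichever hypothesis is true. Error probabilities are maximized over the true hypothesis. For an agent that has a profile, let $E_k(\tau)$ be the resulting exponent at time $\lfloor\tau/\delta\rfloor$ after a uniform start, and let $E_k(\infty)$ be the steady-state exponent. Following \cite{BMS,HBVS}, fix a tolerance $\omega\in(0,1)$ and define the scaled adaptation time
\[
\mathsf T_k\triangleq\inf\{\tau:E_k(\tau')\ge(1-\omega)E_k(\infty)\text{ for all }\tau'\ge\tau\}.
\]
We compare policies through their \emph{efficiency}
\begin{equation}
R_k\triangleq(1-\omega)E_k(\infty)/\mathsf T_k.
\end{equation}
If $\delta$ is tuned to give a small steady-state error probability $p$, adaptation takes $(1-\omega)\log(1/p)/R_k$ rounds to leading order.

Let $C$ be the smallest Chernoff information between the joint laws of the network's observations under two distinct hypotheses. By Chernoff's theorem \cite{Ch}, every decision rule based on $i$ rounds of data has worst-case error probability at least $e^{-iC(1+o(1))}$. Hence $E_k(\tau)\le C\tau$, and so $R_k\le C$.

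\begin{theorem}[\textbf{Adaptation at the Chernoff limit}]\label{th:time}
Add $j$ data-free agents to a given network, and label them $1,\dots,j$.
\begin{enumerate}
\item[i)] For every $j$, every policy that does not depend on $\delta$ satisfies
\begin{equation}
R_k\le\frac{(1-\omega)\Phi_1}{\log(1/\omega)}.
\end{equation}
In the Gaussian model, the best efficiency of such a policy is exactly $C(1-\omega)/\operatorname{artanh}(1-\omega)$.
\item[ii)] Under \eqref{eq:relay} with all $c_{\ell r}=1$, the agents $k\ge j$ satisfy
\begin{equation}
\lim_{j\to\infty}\frac{E_k(\infty)}{j}=C,\qquad \lim_{j\to\infty}R_k=C
\end{equation}
for every $\omega\in(0,1)$.
\item[iii)] Under the same policy and a uniform start, let the true state follow any deterministic sequence that is constant during the latest $\lfloor j/\delta\rfloor$ rounds. Each agent $k\ge j$ then errs with probability at most
\[
\exp\{-(jC-K\sqrt j+o(1))/\delta\}
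\]
as $\delta\to0$, where $K$ depends only on the likelihoods.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:time}.
\end{proof}

Thus the policy has a first-order effect on the adaptation time, even for Gaussian signals. With $\omega=0.01$ and many relays, the relay policy adapts about $2.67$ times faster than the best fixed policy of equal accuracy. For every model, this limiting ratio diverges as $\omega\to0$.

\section{Numerical illustration}
The numbers in this section come from exact formulas. Table~\ref{ta:gamma} solves \eqref{eq:QP} for $j\le5$. In each row, $Vc$ takes its smallest value on the whole support of $c$. As $V$ is a Gram matrix, this proves that the normalized $c$ is optimal and that $\gamma_j=\sum_rc_r/\min_r(Vc)_r$.

\begin{table}[h]
\centering
\caption{Optimal windows for Gaussian signals}
\label{ta:gamma}
\begin{tabular}{cccc}
\toprule
$j$ & $c$ (unnormalized) & $Vc$ & $\gamma_j$\\
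\midrule
1 & $(1)$ & $(1)$ & $1$\\[2pt]
2 & $(0,2)$ & $(1,1)$ & $2$\\[2pt]
3 & $(1,0,6)$ & $(\frac52,\frac{11}4,\frac52)$ & $14/5$\\[2pt]
4 & $(3,0,0,14)$ & $(\frac{19}4,5,\frac{41}8,\frac{19}4)$ & $68/19$\\[2pt]
5 & $(33,18,0,0,176)$ & $(53,53,\frac{225}4,\frac{227}4,53)$ & $227/53$\\
\bottomrule
\end{tabular}
\end{table}

The effect is visible at ordinary step-sizes. Take two hypotheses, a Gaussian agent $1$, a data-free agent $2$, and the symmetric policy with $a_{12}=a_{21}=a$. Agent $2$ weights a sample of age $m$ in proportion to $\alpha^{m+1}-\beta^{m+1}$, where $\beta=\alpha(1-2a)$. Therefore $p_2=Q(\sqrt{\rho_1n_{\rm eff}}/2)$, where $Q$ is the normal tail function and
\begin{equation}
n_{\rm eff}=\frac{1+\alpha}{1-\alpha}\cdot\frac{(1+\beta)(1-\alpha\beta)}{(1-\beta)(1+\alpha\beta)}.
\end{equation}
For $\rho_1=0.2$ and $\delta=0.01$, the centralized choice $a=1/2$ gives $p_2\approx8.0\times10^{-4}$. The choice $a=0.001$ gives $p_2\approx9.7\times10^{-6}$.

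Here agent $2$ need not be exactly data-free. With $a=\epsilon\delta$, its two windows are $e^{-s}(1\mp e^{-2\epsilon s})/2$. The ratio of its exponent to $\Phi_1$ is continuous in $\rho_2$ and equals $1+1/(1+2\epsilon)$ at $\rho_2=0$.

\section{Concluding remarks}
The best Perron eigenvector solves the design problem for the worst agent, even among policies that depend on the step-size. For the $j$th worst agent, the exponential window is replaced by mixtures of $j$ Erlang densities, and $j$ data-free agents suffice to attain the resulting bound.

Two questions are left open. The first is the exact limit of $E_j^\star(\delta)$ in heterogeneous networks with fewer than $j$ data-free agents, where we have only bounds. The second is the optimum on a prescribed graph with cycles, since in the Gaussian model the gain is of order $\sqrt N$ at the end of a path and can be of order $N$ on a complete graph.

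\appendices
\section{Auxiliary lemmas}\label{ap:tools}
Fix $\theta\ne\theta_1$ and omit it from the notation. Each $g_\ell$ is smooth and concave, with $g_\ell(0)=0$ and $g_\ell'(0)=d_\ell$. For $\ell\in\mathcal I(\theta)$ it is strictly concave. Also, $\bm x_{\ell,i}$ is then negative with positive probability, because the two likelihoods differ and both integrate to one. Since $\mathbb Ee^{-u\bm x}\ge e^{ub}\,\mathbb P[\bm x\le-b]$, there are constants $a,b,\bar d>0$ such that
\begin{equation}\label{eq:gbounds}
g_\ell(u)\le\min\{\bar du,\ a-bu\},\qquad u\ge0,\ \ell\in\mathcal I(\theta).
\end{equation}

\begin{lemma}[\textbf{Large deviations for varying weights}]\label{le:LD}
For each $\delta$, let $v_\ell(m)\ge0$, for $\ell\in\mathcal I(\theta)$ and $m\ge0$, satisfy
\begin{equation}\label{eq:regular}
\begin{gathered}
v_\ell(m)\le K,\qquad K^{-1}\le\delta\sum_{\ell,m}v_\ell(m)\le K,\\
\delta^2\sum_{\ell,m}m\,v_\ell(m)\le K,
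\end{gathered}
\end{equation}
with $K$ independent of $\delta$. Put $\bm y_\delta=\delta\sum_{\ell,m}v_\ell(m)\bm x_{\ell,-m}$ and $H_\delta(t)=\delta\sum_{\ell,m}g_\ell(tv_\ell(m))$. There is a number $\bar t$, depending only on $K$ and the model, such that $H_\delta<0$ on $[\bar t,\infty)$ and
\begin{equation}\label{eq:LD}
-\delta\log\mathbb P[\bm y_\delta\le0]=\max_{0\le t\le\bar t}H_\delta(t)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $s_0=2K^2(b+\bar d)/b$. The terms with $m\ge s_0/\delta$ contribute at most $K/s_0$ to $\delta\sum v_\ell(m)$. Apply the first bound in \eqref{eq:gbounds} to them and the second bound to the rest. For $t\ge0$ this gives
\begin{equation}\label{eq:coercive}
H_\delta(t)\le Na(s_0+1)-\frac{bt}{2K},
\end{equation}
which provides $\bar t$.

By independence, $\mathbb Ee^{-t\bm y_\delta/\delta}=e^{-H_\delta(t)/\delta}$. The passage to the infinite sum is valid because the exponentials of the partial sums are bounded in $L^2$. Markov's inequality now gives ``$\ge$'' in \eqref{eq:LD}.

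For the other direction, note that $H_\delta(0)=0$, that $H_\delta'(0)$ is bounded, and that
\[
|H_\delta''(t)|\le K^2\max_\ell\sup_{|u|\le K|t|}|g_\ell''(u)|.
\]
Every sequence $\delta\to0$ thus has a subsequence on which $H_\delta$ and $H_\delta'$ converge locally uniformly on $\mathbb R$. The limit $H$ is concave and continuously differentiable. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ} applies when the limiting scaled log-moment generating function is finite and differentiable everywhere. Along the subsequence it gives
\[
\limsup\{-\delta\log\mathbb P[\bm y_\delta<0]\}\le\inf_{y<0}\sup_{t\in\mathbb R}\{H(t)-ty\}.
\]
Let $t_0=\inf\{t\ge0:H'(t)<0\}$, which is finite by \eqref{eq:coercive}. Taking $y=H'(t)$ with $t>t_0$ bounds the right-hand side by $H(t)-tH'(t)$. As $t\downarrow t_0$ this tends to $H(t_0)$, because $t_0H'(t_0)=0$. Finally, $H(t_0)=\max_{[0,\bar t]}H=\lim\max_{[0,\bar t]}H_\delta$.
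\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:profile}]
For each $\theta$, the weights in \eqref{eq:profile} satisfy \eqref{eq:regular} for small $\delta$, with a larger $K$. So do their restrictions to $m<\lfloor\tau/\delta\rfloor$. By dominated convergence, $H_\delta(t)$ tends to the corresponding integral. The convergence is uniform on $[0,\bar t]$, since the derivatives are uniformly bounded there. Now apply \eqref{eq:LD}, and note that the error probability lies between the maximum and the sum of the probabilities associated with the individual $\theta$.
\end{proof}

Next, let $g:\mathbb R\to\mathbb R$ be concave with $g(0)=0$, and let $v\ge0$ be a summable sequence, extended by zero to $m<0$. If $\varphi$ is a probability distribution on the nonnegative integers, Jensen's inequality gives
\begin{equation}\label{eq:J1}
\sum_mg(v(m))\le\sum_mg((\varphi*v)(m)).
\end{equation}
Since $\sum_me_m(s/\delta)=1$ and $\int_0^\infty e_m(s/\delta)\,ds=\delta$, it also gives
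\begin{equation}\label{eq:J2}
\delta\sum_mg(v(m))\le\int_0^\infty g\Big(\sum_mv(m)e_m(s/\delta)\Big)ds.
\end{equation}
These sums and integrals converge absolutely, as $g$ is locally Lipschitz. Below we write
\[
\hat h(\zeta)=\sum_{m\ge0}h(m)\zeta^m,\qquad y=\frac{\zeta}{1-\zeta}.
\]

\begin{lemma}[\textbf{Erlang domination}]\label{le:erlang}
Let $h\ge0$ be a bounded sequence. Let $D\not\equiv0$ be a power series with nonnegative coefficients that converges for $|\zeta|<1$. Suppose that
\begin{equation}\label{eq:Dh}
D(\zeta)\hat h(\zeta)=\frac1{1-\zeta}\sum_{r=0}^{j-1}c_ry^r,\qquad c_r\ge0.
\end{equation}
Put $v(m)=\alpha^mh(m)$ and $w=D(\alpha)^{-1}\sum_rc_r(\alpha/\delta)^re_r\in\mathcal W_j$. Then, for every $g$ as above,
\[
\delta\sum_mg(v(m))\le\int_0^\infty g(w(s))\,ds.
\]
Moreover, $\delta\sum_mm\,v(m)\le j\sum_mv(m)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the probability distribution with generating function $D(\alpha\zeta)/D(\alpha)$. Since $y^r/(1-\zeta)=\sum_m\binom mr\zeta^m$, identity \eqref{eq:Dh} says that
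\[
(\varphi*v)(m)=D(\alpha)^{-1}\sum_rc_r\binom mr\alpha^m.
\]
Also, $\sum_m\binom mr\alpha^me_m(s/\delta)=(\alpha/\delta)^re_r(s)$. The first claim follows by applying \eqref{eq:J1} to $v$ and then \eqref{eq:J2} to $\varphi*v$. For the second claim, the distribution proportional to $\binom mr\alpha^m$ has mean $(r+1)/\delta-1\le j/\delta$, and convolution with $\varphi$ cannot decrease a mean.
\end{proof}

\begin{lemma}[\textbf{Weak links}]\label{le:euler}
Let the nilpotent matrix $U$ and the vector $z(0)$ be independent of $\delta$. Suppose that
\[
\|z(m+1)-(I+\delta U)z(m)\|\le K\delta^2\max_{q\le m}\|z(q)\|.
\]
Then $\|z(m)\|\le K'e^{\delta m/2}$ for small $\delta$, and $z(\lfloor s/\delta\rfloor)\to e^{sU}z(0)$ locally uniformly in $s$.
\end{lemma}
\begin{proof}
Choose a norm in which $\|U\|\le1/4$. In one step, the running maximum of $\|z\|$ grows by a factor of at most $1+\delta/4+O(\delta^2)\le e^{\delta/2}$. It follows that $z(m)-(I+\delta U)^mz(0)=O(\delta)$ as long as $\delta m$ stays bounded.
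\end{proof}

\begin{lemma}[\textbf{Long windows}]\label{le:long}
Let $G:\mathbb R\to\mathbb R$ be concave and differentiable, with $G(0)=0$, $G'(0)>0$, and $G(u)\to-\infty$ as $u\to\infty$. Let $u^*$ maximize $G$, and put $W_j=\sum_{r<j}e_r$. Then
\begin{gather}
\int_0^\tau G(u^*W_j)\ge G(u^*)\int_0^\tau W_j,\quad 0<\tau\le\infty,\label{eq:long1}\\
jG(u^*)\le\sup_{w\in\mathcal W_j}\int_0^\infty G(w)\le(1+o(1))\,jG(u^*),\label{eq:long2}
\end{gather}
where $o(1)$ refers to $j\to\infty$.
\end{lemma}
\begin{proof}
Concavity and $0\le W_j\le1$ give \eqref{eq:long1}, and hence the lower bound in \eqref{eq:long2}. For the upper bound, fix $\eta>0$ and set $\tau=(1+\eta)j$. By Chebyshev's inequality, $\int_\tau^\infty e_r\le q\triangleq1/(\eta^2j)$ for $r<j$. Let $w\in\mathcal W_j$ have average $u$ on $[0,\tau]$. For large $j$ we get $\int_\tau^\infty w\le\tau uq/(1-q)$. Use Jensen's inequality on $[0,\tau]$ and $G(w)\le G'(0)w$ beyond $\tau$:
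\[
\int_0^\infty G(w)\le\tau\sup_{u\ge0}\Big\{G(u)+\frac{qG'(0)}{1-q}u\Big\}.
\]
Since $G$ eventually decreases at least linearly, the supremum tends to $G(u^*)$ as $j\to\infty$. Now let $\eta\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{th:conv}}\label{ap:conv}
It suffices to treat an arbitrary family $A=A_\delta\in\mathcal A$. Let $S$ consist of $N-j+1$ agents with the smallest error probabilities, so that $\max_{k\in S}p_k=p_{(j)}$. Let $B$ be its complement, of size $j-1$. These sets and the Perron eigenvector $\pi$ may depend on $\delta$.

\subsection{A statistic for the group}
Let $P=A^\top$, and let $(X_m)_{m\ge0}$ be an auxiliary Markov chain with transition matrix $P$, started from its stationary law $\pi$. Define
\[
\sigma=\min\{m\ge0:X_m\in S\},\quad \nu_k(q)=\Pr[\sigma=q,X_q=k].
\]
For $k\in S$, stationarity gives
\begin{equation}\label{eq:nu}
0\le\nu_k(q)\le\pi_k=\nu_k(0).
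\end{equation}
By \eqref{eq:stat} and the Markov property at time $\sigma$,
\begin{align}
\bm y(\theta)&\triangleq\sum_{q\ge0}\sum_{k\in S}\alpha^q\nu_k(q)\bm\lambda_{k,-q}(\theta)\label{eq:Y}\\
&=\delta\sum_{\ell,m}v_\ell(m)\bm x_{\ell,-m}(\theta),\nonumber
\end{align}
where $v_\ell(m)=\alpha^mh_\ell(m)$ and
\[
h_\ell(m)=\Pr[\sigma\le m,\ X_{m+1}=\ell].
\]
Decompose this event according to the \emph{last} time $m-q\le m$ at which the chain is in $S$. By stationarity, $h_\ell(m)=\sum_{q=0}^mb_\ell(q)$, where
\begin{equation}\label{eq:b}
b_\ell(0)=\pi_S^\top P_{S\ell},\qquad
b_\ell(q)=\pi_S^\top P_{SB}P_{BB}^{q-1}P_{B\ell}\quad(q\ge1).
\end{equation}
So $h_\ell$ is nondecreasing, and it tends to $\pi_\ell>0$. In particular $v_\ell(m+q)\ge\alpha^qv_\ell(m)$, and summing over $q$ yields
\begin{equation}\label{eq:diffuse}
v_\ell(m)\le\delta\sum_{q\ge0}v_\ell(q).
\end{equation}

\subsection{Reduction to Erlang windows}
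We claim that every $h_\ell$ satisfies \eqref{eq:Dh}. If $B$ is empty, then $h_\ell\equiv\pi_\ell$ and we take $D=1$. Otherwise put $J=I-P_{BB}$. Since $I-\zeta P_{BB}=(1-\zeta)(I+yJ)$, equation \eqref{eq:b} gives
\begin{equation}\label{eq:hhat}
(1-\zeta)\hat h_\ell(\zeta)=\pi_S^\top P_{S\ell}+y\,\pi_S^\top P_{SB}(I+yJ)^{-1}P_{B\ell}.
\end{equation}
For any matrix $Z$ indexed by $B$, we have $\det(I+Z)=\sum_{T\subseteq B}\det Z_{TT}$. Use this identity and its derivative with respect to $Z_{k'k}$ at $Z=yJ$:
\begin{align}
\det(I+yJ)&=\sum_{T\subseteq B}y^{|T|}\det J_{TT},\label{eq:det}\\
[\adj(I+yJ)]_{kk'}&=\sum_{T\ni k,k'}y^{|T|-1}[\adj J_{TT}]_{kk'}.\label{eq:adj}
\end{align}
Because $P$ is irreducible and $T$ omits some agent, $P_{TT}$ has spectral radius less than one. Hence $\det J_{TT}>0$, and
\[
\adj J_{TT}=\det J_{TT}\sum_{m\ge0}P_{TT}^m
\]
is entrywise nonnegative. So \eqref{eq:det} and \eqref{eq:adj} are polynomials in $y$ with nonnegative coefficients, of degrees at most $j-1$ and $j-2$.

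Take $D(\zeta)=\det(I+yJ)$. Its coefficients in $\zeta$ are nonnegative, because those of $y$ are. Multiplying \eqref{eq:hhat} by $D$ proves the claim.

Lemma~\ref{le:erlang} now provides windows $w^\delta_\ell\in\mathcal W_j$, which do not depend on $t$ or $\theta$, such that for all $t\ge0$ and all $\theta$,
\begin{gather}
\delta\sum_mg_\ell(tv_\ell(m);\theta)\le\int_0^\infty g_\ell(tw^\delta_\ell(s);\theta)\,ds,\label{eq:dom}\\
\delta\sum_mm\,v_\ell(m)\le j\sum_mv_\ell(m).\label{eq:age}
\end{gather}

\subsection{From the group to an agent}
Let $M=\lceil\delta^{-2}\rceil$. Let $\bm y^M(\theta)$ be the part of \eqref{eq:Y} with $q\le M$, and let $v_\ell^M\le v_\ell$ be its weights. If $\bm y^M(\theta)\le0$, then $\bm\lambda_{k,-q}(\theta)\le0$ for some $k\in S$ and $q\le M$. By stationarity,
\begin{equation}\label{eq:union}
\mathbb P[\bm y^M(\theta)\le0]\le N(M+1)\max_{k\in S}p_k.
\end{equation}
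By \eqref{eq:nu}, the total weight that the $q$th term of \eqref{eq:Y} places on the data of agent $\ell$ is at most $\alpha^q$ times that of the term $q=0$. Therefore
\begin{equation}\label{eq:trunc}
\sum_m\big(v_\ell(m)-v_\ell^M(m)\big)\le\frac{e^{-1/\delta}}{\delta}\sum_mv_\ell(m).
\end{equation}

Fix $\theta\ne\theta_1$. Rescale $v$ and $v^M$ by a common factor so that $\delta\sum_{\ell\in\mathcal I(\theta)}\sum_mv_\ell(m)=1$. By \eqref{eq:diffuse}, \eqref{eq:age}, and \eqref{eq:trunc}, both families satisfy \eqref{eq:regular} with $K=j+1$ for small $\delta$. Their functions $H_\delta$ and $H_\delta^M$ differ by $o(1)$ uniformly on $[0,\bar t]$, by \eqref{eq:trunc} and the Lipschitz continuity of $g_\ell$ on that interval. Lemma~\ref{le:LD} and \eqref{eq:dom} give
\begin{align*}
-\delta\log\mathbb P[\bm y^M(\theta)\le0]&=\max_{0\le t\le\bar t}H_\delta(t)+o(1)\\
&\le\mathcal E(w^\delta;\theta)+o(1).
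\end{align*}
Insert this in \eqref{eq:union}, use $\delta\log M\to0$, and minimize over $\theta$:
\begin{equation}\label{eq:final}
-\delta\log\max_{k\in S}p_k\le\mathcal E(w^\delta)+o(1)\le\Phi_j+o(1).
\end{equation}
This proves the theorem. Note that \eqref{eq:final} holds for any set $S$ of $N-j+1$ agents. \hfill$\square$

\section{Proofs of Theorems \ref{th:ach} and \ref{th:tree}}\label{ap:ach}
\subsection{Proof of Theorem \ref{th:ach}}
Fix $\ell>j$. For $1\le k\le j$, set $z_k(m)=\delta^{-k-1}[A^{m+1}]_{\ell k}$, so that $z_k(0)=c_{\ell,j-k}$. Put $z_0\equiv0$ and $z_j(-1)=0$. Since each agent $k>j$ copies agent $j$,
\begin{equation}\label{eq:copy}
[A^{m+1}]_{\ell k}=[A^m]_{\ell j}=\delta^{j+1}z_j(m-1),\qquad k>j.
\end{equation}
For $k\le j$, the identity $A^{m+2}=A^{m+1}A$ then reads
\begin{multline*}
z_k(m+1)=a_{kk}z_k(m)+\delta z_{k-1}(m)\\
+\delta^{j+1}z_j(m-1)\sum_{k'>j}c_{k',j-k},
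\end{multline*}
with $a_{kk}=1-O(\delta^2)$. Lemma~\ref{le:euler} applies with the shift $(Uz)_k=z_{k-1}$. It gives $\alpha^mz_k(m)\le K'e^{-\delta m/2}$ and
\[
z_k(\lfloor s/\delta\rfloor)\to\sum_{r=0}^{k-1}c_{\ell,j-k+r}\frac{s^r}{r!}.
\]
Together with \eqref{eq:copy} and $\alpha^{\lfloor s/\delta\rfloor}\to e^{-s}$, this proves \eqref{eq:relayprofile}.

The $N-j+1$ agents $k\ge j$ all have the profile $w_\ell=\sum_rc_{\ell r}e_r$. By Lemma~\ref{le:profile}, $\liminf E_j^\star(\delta)\ge\mathcal E(w)$. The supremum over positive coefficients is $\Phi_j$, and Theorem~\ref{th:conv} supplies the matching bound. \hfill$\square$

\subsection{Proof of Theorem \ref{th:tree}}
For the upper bound, use Appendix~\ref{ap:conv} with $S=\{k\}$. Only $h_o$ matters. Let $k=k_0,k_1,\dots,k_n=o$ be the path in the tree. Let $F_r(\zeta)$ be the generating function of the time of first return to $k_r$, counting only returns that avoid $k_{r-1}$.

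The number $b_o(q)/\pi_k$ is the total probability of the walks of length $q+1$ from $k$ to $o$ that never return to $k$. Split such a walk at its last exits from $k_0,\dots,k_{n-1}$. For each $r$, it consists of a step from $k_{r-1}$ to $k_r$, followed by loops at $k_r$ that avoid $k_{r-1}$. Hence
\[
\zeta(1-\zeta)\hat h_o(\zeta)=\pi_k\prod_{r=1}^n\frac{\zeta P_{k_{r-1}k_r}}{1-F_r(\zeta)}.
\]
The coefficients of $F_r$ are nonnegative and sum to at most one, so $(1-F_r(\zeta))/(1-\zeta)$ has nonnegative coefficients. With
\[
D(\zeta)=\zeta\prod_{r=1}^n\frac{1-F_r(\zeta)}{1-\zeta},
\]
the product $D\hat h_o$ is a positive multiple of $y^n/(1-\zeta)$. By Lemma~\ref{le:erlang}, we may take $w_o^\delta$ in \eqref{eq:dom} to be a multiple of $e_n$. The first inequality in \eqref{eq:final} then reads $-\delta\log p_k\le\mathcal E(e_n)+o(1)$.

For attainment, let $A=I-\delta^2\mathcal L$, let $n_k$ be the distance from $k$ to $o$, and set $z_k(m)=\delta^{-n_k}[A^m]_{ok}$. Root the tree at $o$. Then
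\begin{multline*}
z_k(m+1)=(1-\delta^2\deg k)z_k(m)+\delta z_{\mathrm{parent}(k)}(m)\\
+\delta^3\sum_{k'\text{ child of }k}z_{k'}(m),
\end{multline*}
where the parent term is absent at the root. Lemma~\ref{le:euler} gives $z_k(\lfloor s/\delta\rfloor)\to s^{n_k}/n_k!$ and the required bound, so agent $k$ has profile $e_{n_k}$. Lemma~\ref{le:profile} gives its exponent. Formula \eqref{eq:treegain} follows from \eqref{eq:Gamma} and $\Gamma(e_n)=1/V_{nn}$. \hfill$\square$

\section{Proof of Proposition \ref{pr:het}}\label{ap:het}
Fix $\theta\ne\theta_1$. In both cases $\mathcal I(\theta)$ contains all agents. For any $A$ and $k$, the weights $v_\ell(m)=\alpha^m[A^{m+1}]_{\ell k}$ sum over $\ell$ to $\alpha^m$, so they satisfy \eqref{eq:regular} with $K=1$. Put $w_\ell(s)=\sum_mv_\ell(m)e_m(s/\delta)$. Then $\sum_\ell w_\ell(s)=e^{-s}$, and Lemma~\ref{le:LD} and \eqref{eq:J2} give
\[
-\delta\log p_k\le\mathcal E(w;\theta)+o(1).
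\]

If all $g_\ell$ equal $g$, then $\sum_\ell g(tw_\ell(s))\le Ng(te^{-s}/N)$. Minimizing over $\theta$ bounds the exponent by that of the uniform Perron eigenvector, which is at most $\Phi_1$. The reverse inequality follows from \eqref{eq:fixed}.

In the Gaussian case, let $\rho_\Sigma=\sum_\ell\rho_\ell$ and $u=te^{-s}$. By the Cauchy--Schwarz inequality,
\[
\sum_\ell g_\ell(tw_\ell(s))\le\min\Big\{\frac{\rho_\Sigma}8,\ \frac{\rho_{\max}u}2-\frac{\rho_{\min}u^2}{2N}\Big\},
\]
which is nonpositive for $u\ge\kappa N$. Therefore
\begin{align*}
\mathcal E(w;\theta)&\le\int_0^{\kappa N}\min\Big\{\frac{\rho_\Sigma}8,\frac{\rho_{\max}u}2\Big\}\frac{du}u\\
&=\frac{\rho_\Sigma}8\Big(1+\log\frac{4\kappa N\rho_{\max}}{\rho_\Sigma}\Big)\le\frac{\rho_\Sigma}4\Big(\frac12+\log2\kappa\Big).
\end{align*}
Choosing $\theta$ to minimize $\rho_\Sigma$ completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:time}}\label{ap:time}
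By Lemma~\ref{le:profile}, $E_k(\tau)$ is a minimum over ordered pairs of a true and a wrong hypothesis. The functions $g_\ell$ below refer to such a pair.

\emph{i)} Let $G(u)=\sum_\ell g_\ell(\pi_\ell u)$. Since $G(u)/u$ is nonincreasing,
\[
\int_0^\tau G(te^{-s})\,ds=\int_{te^{-\tau}}^t\frac{G(u)}u\,du\le(1-e^{-\tau})\int_0^t\frac{G(u)}u\,du.
\]
Hence $E_k(\tau)\le(1-e^{-\tau})E_k(\infty)$, and $\mathsf T_k\ge\log(1/\omega)$. The bound follows from $E_k(\infty)\le\Phi_1$.

In the Gaussian model, maximizing the quadratic in $t$ gives
\[
\frac{E_k(\tau)}{E_k(\infty)}=\frac{(1-e^{-\tau})^2}{1-e^{-2\tau}}=\tanh\frac\tau2.
\]
So $\mathsf T_k=2\operatorname{artanh}(1-\omega)$. The Chernoff information of a pair is $\rho_\Sigma/8$. By \eqref{eq:Gamma}, $E_k(\infty)\le2C$, with equality for uniform $\pi$.

\emph{ii)} Now let $G=\sum_\ell g_\ell$. It vanishes at $0$ and $1$, and its maximum $G(u^*)$ is the Chernoff information of the pair. By Theorem~\ref{th:ach}, the agents $k\ge j$ apply the window $W_j$ to all data. Lemma~\ref{le:long} gives
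\[
jC\le E_k(\infty)\le(1+o(1))jC,\qquad E_k(\tau)\ge C\int_0^\tau W_j.
\]
If $\bm n$ is a Poisson variable with mean $\tau\le j$, then
\begin{equation}\label{eq:poisson}
\int_0^\tau W_j=\mathbb E\min\{\bm n,j\}\ge\tau-\mathbb E|\bm n-\tau|\ge\tau-\sqrt\tau.
\end{equation}
The integral increases with $\tau$. So for each $\eta\in(0,\omega)$ and all large $j$, we have $\mathsf T_k\le(1-\omega+\eta)j$. This gives $R_k\ge C(1-\omega)/(1-\omega+\eta)$. Since $R_k\le C$, the claim follows.

\emph{iii)} Form the log-likelihood ratios between the current state and a wrong hypothesis. Let $\underline g_\ell(u)$ be the minimum of $0$ and of the values of $-\log\mathbb Ee^{-u\bm x_{\ell,i}}$ under all possible states. This function is finite, by Assumption~\ref{as:1} and the Cauchy--Schwarz inequality. It is concave and vanishes at $0$. Hence $\sum_\ell\underline g_\ell(u)\ge-K_0u$ on $[0,1]$, for a constant $K_0$ that depends only on the likelihoods.

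Normalize the weights as in \eqref{eq:profile} and apply Markov's inequality with $t=u^*$. Use $g_\ell$ for the latest $\lfloor j/\delta\rfloor$ rounds and $\underline g_\ell$ for all earlier ones. By dominated convergence, the exponent is at least
\[
\int_0^jG(u^*W_j)-K_0\int_j^\infty W_j+o(1).
\]
By \eqref{eq:long1} and \eqref{eq:poisson}, this is at least $jC-(C+K_0)\sqrt j+o(1)$. A union bound over the wrong hypotheses completes the proof. \hfill$\square$

\end{document}
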